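# Learning-rate Schedules Can Steer Gradient Descent Anywhere in $\sqrt d$ Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning-rate schedule is usually regarded as a way to control how fast gradient descent moves. Recent work by Sharma bounds the number of tasks needed to tune a schedule that competes with the best one. We ask what the best schedule can do. How long must a schedule be before it can send gradient descent to any prescribed point of a cube in $\mathbb R^d$, up to error $\epsilon$ in each coordinate? On quadratics it needs $\Omega(d)$ steps, as a parameter count suggests. We show that nonlinearity lowers the answer to $\Theta(\min\{d,\sqrt{d\log(1/\epsilon)}\})$. The lower bound holds for every polynomial objective of bounded degree. The upper bound holds, from a random initial point, for sums of copies of any smooth scalar function with nonzero third derivative at a nondegenerate minimum. It also holds for every objective with polynomially growing gradient, including neural network losses, after adding an $\ell_q$ penalty and a random linear term with weight as small as $e^{-\sqrt d}$. As an application, schedules of length $H$ shatter $\Omega(H^2)$ random initializations of a single fixed function of one variable.

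## 1 Introduction

Gradient descent has one free number per iteration, its learning rate, and much effort goes into choosing these numbers. A schedule of $H$ learning rates looks like a weak handle on a model with $d\gg H$ weights. One expects it to affect the speed of training and to have only a limited say in which weights come out.

Sharma [Sha25] studies how to tune an entire schedule from sample tasks. For polynomial objectives of degree $\Delta$, that work bounds the pseudo-dimension of the problem by $O(H^2\log\Delta)$. It treats the initialization vector, with its $d$ coordinates, as a separate hyperparameter that models pre-training. But $H^2$ passes $d$ already at $H\approx\sqrt d$. This suggests a question: how long must a schedule be before it can, by itself, move the weights to any point we like? The point could be a pre-trained vector, a global minimizer of the training loss, or a minimizer of the validation loss.

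We call the shortest such length the *steering time*, and show that it is governed by
$$H^*(d,\epsilon)=\min\Big\{d,\ \sqrt{d\ln(1/\epsilon)}\Big\},\qquad H^*(d,0)=d .$$
Our results are the following.

- Every polynomial objective of bounded degree has steering time $\Omega(H^*)$. Every quadratic has steering time $\Omega(d)$.
- For a sum of double wells and a random initial point, $O(\sqrt d)$ steps reach any target to constant accuracy, including each of the $2^d$ global minimizers. The iterates stay bounded, and all learning rates are within $e^{-\sqrt d}$ of the constant $2$.
- The bound $O(H^*)$ holds for a sum of copies of any smooth scalar function with nonzero third derivative at a nondegenerate minimum. The function may be strongly convex with condition number arbitrarily close to one.
- The bound $O(H^*)$ holds for an arbitrary objective with polynomially growing gradient, after a random perturbation with exponentially small coefficients. One common schedule steers $m$ such tasks to $m$ separate targets in $O(H^*(md,\epsilon))$ steps.
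- Such a perturbation can cut the optimal number of iterations for least squares from $d$ to $O(\sqrt{d\log d})$. Also, the $H^2$ in the bound of [Sha25] is attained by random initializations of one fixed objective.

### 1.1 Related work

Data-driven step-size selection was introduced by Gupta and Roughgarden [GR17] and extended to schedules and non-convex objectives in [Sha25]. The closest result to ours is the $\Omega(H^2)$ pseudo-dimension lower bound of [Sha26, Theorem L.2(ii)]. It shatters $\Omega(H^2)$ specially designed two-dimensional objectives, each with $O(H)$ affine boundaries. Our objectives are given in advance, and we control the entire output of the algorithm. The square-root phenomenon has a precedent in Vardi, Yehudai and Shamir [VYS22], who build ReLU networks that memorize $N$ points with $\tilde O(\sqrt N)$ parameters.

Appendix A discusses further work and the origins of our techniques.

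## 2 Notation and preliminaries

We use the model of [Sha25]. An instance is a pair $(x_1,f)$ with $x_1\in\mathbb R^d$ and $f:\mathbb R^d\to\mathbb R$. We write $x^{(j)}$ for the $j$-th coordinate of $x$.

> **Algorithm 1.** Gradient descent (schedule $\eta_1,\dots,\eta_H\ge0$)
>
> **Input:** initial point $x_1$, objective $f$.
>
> For $i=1,\dots,H$, set $x_{i+1}=x_i-\eta_i\nabla f(x_i)$.
>
> **Output:** $x_{H+1}$.

Let $\mathcal R_H$ be the set of outputs over all schedules of length $H$. These sets increase with $H$, because steps of size zero are allowed.

**Definition 1 (Steering time).** A point $y$ is *$\epsilon$-reachable in $H$ steps* if $\|x-y\|_\infty\le\epsilon$ for some $x\in\mathcal R_H$. The steering time $T_\epsilon(Y)$ is the least $H$ for which every $y\in Y$ is $\epsilon$-reachable in $H$ steps.

**Definition 2.** For $K\ge1$, a random vector is *$K$-spread* if its coordinates are independent and each has a density bounded by $K$.

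Throughout, $\epsilon\le1/8$. For $\epsilon>0$ the proofs use the quantity
$$D=\sqrt{d\ln(1/\epsilon)}+\ln(K/\epsilon).$$
It satisfies $D\ge\sqrt d$ and $dK/\epsilon\le e^D$. If $\epsilon\ge e^{-d}$, then $D=O(H^*+\ln K)$. Hidden constants never depend on $d,\epsilon,K$. They may depend on the scalar function $\phi$, the interval $I_0$ and the exponent $q$ introduced below. The norm $\|\cdot\|$ is Euclidean.

**Background on sign patterns.** We need the following form of Warren's theorem.

**Lemma 2.1** ([War68]; [GJ95, Corollary 2.1]). *A list of $M\ge H$ real polynomials of degree at most $\delta\ge1$ in $H$ variables takes at most $(8e\delta M/H)^H$ sign vectors in $\{-,0,+\}^M$.*

## 3 Tight bounds on the steering time of gradient descent

| Objective | Initial point | Steering time | Result |
|---|---|---|---|
| Any quadratic | Any | $\Omega(d)$ | Theorem 3.1 |
| Any polynomial of bounded degree | Any | $\Omega(H^*)$ | Theorem 3.1 |
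| Double wells, nearly constant steps, $\epsilon\ge e^{-d}$ | Random | $O(H^*)$ | Theorem 3.4 |
| $\sum_j\phi(x^{(j)})$ with $\phi'''(x^*)\neq0$ | Random | $O(H^*)$ | Theorem 3.5 |
| Any objective of polynomial growth, perturbed | Any in the cube | $O(H^*)$ | Theorem 4.1 |

*Table 1: Steering time for a cube of side 2. The upper bounds hold with high probability and omit an additive logarithmic term.*

The lower bound counts the cells that the set $\mathcal R_H$ can visit. For the upper bounds, we arrange for gradient descent to multiply an angle by an integer in each coordinate. Tiny changes to $k$ early learning rates then trace out a tiny, nearly flat $k$-dimensional patch in the torus of angles. Another $O(k)$ steps stretch the patch by $e^{\Theta(k)}$ in each direction, so its volume becomes $e^{\Theta(k^2)}$. The main work is to show that the stretched patch is $\epsilon$-dense once $k^2$ exceeds a multiple of $d\ln(1/\epsilon)$.

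### 3.1 A lower bound for polynomial functions

We combine the degree count of [Sha25, Theorem 4.1] with a volume argument.

**Theorem 3.1.** *Let $f$ be a polynomial of degree at most $\Delta$, where $\Delta\ge2$, and let $x_1$ be arbitrary. Suppose that at least half of some translate of $[-1,1]^d$, by volume, is $\epsilon$-reachable in $H$ steps. Then*
$$H\ge\min\left\{\frac d{100},\ \sqrt{\frac{d\ln(1/\epsilon)}{2\ln\Delta}}\right\}.$$
*If $f$ is quadratic, then $H\ge d/100$.*

*Proof.* The case $\epsilon=0$ follows by letting $\epsilon\to0$. So assume that $\epsilon>0$, that the cube is $[-1,1]^d$, and that $1\le H\le d/100$. By induction, each coordinate of $x_{H+1}$ is a polynomial of degree at most $\Delta^H$ in $(\eta_1,\dots,\eta_H)$.

Cut $\mathbb R^d$ by the hyperplanes $x^{(j)}=i\epsilon$, for integers $|i|\le1/\epsilon+2$. There are at most $3d/\epsilon$ of them. By Lemma 2.1, $\mathcal R_H$ meets at most $(66d\Delta^H/(\epsilon H))^H$ cells, counting cells of every dimension. A point within $\epsilon$ of the cube lies in a cell of side at most $\epsilon$, whose $\epsilon$-neighborhood has volume at most $(3\epsilon)^d$. Since $3\epsilon/2\le\epsilon^{0.8}$, we get
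$$0.8\,d\ln(1/\epsilon)\le H^2\ln\Delta+H\ln(1/\epsilon)+H\ln(66d/H)+\ln2 .$$
The last two terms sum to at most $0.1d\le0.05\,d\ln(1/\epsilon)$. The second term is at most $0.01\,d\ln(1/\epsilon)$. Hence $H^2\ln\Delta\ge\frac12d\ln(1/\epsilon)$.

Now let $f$ be quadratic with Hessian $M$, and put $g=\nabla f(x_1)$. Then $\mathcal R_H\subseteq x_1+\mathrm{span}(g,Mg,\dots,M^{H-1}g)$, which is the image of a map of degree one in $H$ variables. The same count gives the displayed inequality without the term $H^2\ln\Delta$, a contradiction. ∎

### 3.2 Steering with a nearly constant schedule

We first study the recursion
$$z_{t+1}=Q(z_t)+s_tV(z_t),\tag{1}$$
applied to every coordinate with the same scalar controls $s_t$. We need two instances of it.

| System | $Q(z)$ | $V(z)$ | $b$ | $\zeta(\omega)$ | $I$ |
|---|---|---|---|---|---|
| Quadratic | $z^2-2z$ | $z^2-2z$ | $2$ | $1+2\cos\omega$ | $[-1,3]$ |
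| Cubic | $3z-2z^3$ | $z-z^3$ | $3$ | $\sqrt2\sin\omega$ | $[-\sqrt2,\sqrt2]$ |

In both cases $I$ is the range of $\zeta$, and the multiple-angle formulas give
$$Q(\zeta(\omega))=\zeta(b\omega).\tag{2}$$

**Proposition 3.2.** *Consider either system, with $\epsilon>0$ and a $K$-spread $z_0\in I^d$. There is an $n=O(D)$, $n\ge3$, such that the following holds with probability at least $1-e^{-2D}$. For every $y\in I^d$ there are controls $|s_t|\le e^{-D}$ for which $\|z_n-y\|_\infty\le\epsilon$ and all coordinates of all $z_t$ stay within distance 1 of $I$. If $\epsilon\le e^{-d}$, the controls can be chosen continuously in $y$.*

Write $z_0^{(j)}=\zeta(\omega_j)$, with $\omega_j$ in $[0,\pi]$ for the quadratic system and in $[-\pi/2,\pi/2]$ for the cubic one. We use $\zeta^{-1}$ for this branch of the inverse. The angles are independent, with densities at most $2K$. The first-order effect of a control on an angle is
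$$a(\omega)=\frac{V(\zeta(\omega))}{\zeta'(b\omega)}.$$
The next lemma is a quantitative Kronecker theorem for these effects. It is proved in Appendix B.

**Lemma 3.3.** *There are constants $J\in\mathbb N$ and $C_0\ge1$ with the following property. Put $k=\lceil C_0D\rceil$ and $A(\omega)=(a(b^{iJ}\omega))_{0\le i<k}\in\mathbb R^k$. With probability at least $1-e^{-2D}$:*

1. *For all $j$, no denominator in $A(\omega_j)$ vanishes, and $|\zeta'(b^{kJ}\omega_j)|\ge e^{-O(k)}$.*
2. *For every $p\in[-4\pi,4\pi]^d$ there is a $u\in\mathbb R^k$ with $\|u\|_\infty\le e^{O(k)}$ such that, for all $j$, $\langle u,A(\omega_j)\rangle$ is within $\epsilon/4$ of $p^{(j)}$ modulo $2\pi$. If $\epsilon\le e^{-d}$, then $u$ can be chosen linear in $p$.*

*Proof of Proposition 3.2.* Work on the event of Lemma 3.3. Let $n_0=kJ$ and $n=Ck$, for a large integer $C$. The constants hidden in $e^{O(k)}$ below do not depend on $C$. Given $y$, take $u$ from the lemma for
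$$p^{(j)}=\zeta^{-1}(y^{(j)})-(b^n\omega_j\bmod2\pi).$$
Set $s_{iJ}=b^{iJ+1-n}u^{(i)}$ for $0\le i<k$, and set all other controls to zero. Then $|s_t|\le e^{O(k)}b^{-n}$.

Fix one coordinate, with initial angle $\omega$. By (2), its uncontrolled orbit is $\bar z_t=\zeta(b^t\omega)$. As long as $\delta_t=z_t-\bar z_t$ is at most 1 in absolute value,
$$\delta_{t+1}=Q'(\bar z_t)\delta_t+s_tV(\bar z_t)+O(\delta_t^2+|s_t\delta_t|).$$
Since $n_0=O(k)$, induction gives $|\delta_t|\le e^{O(k)}b^{-n}\le1$ for $t\le n_0$. It follows that
$$\delta_{n_0}=\sum_{t<n_0}s_tV(\bar z_t)\prod_{t<r<n_0}Q'(\bar z_r)\ \pm\ e^{O(k)}b^{-2n}.$$
Differentiating (2) gives $Q'(\bar z_r)\zeta'(b^r\omega)=b\,\zeta'(b^{r+1}\omega)$. At the control times we also have $V(\bar z_t)=a(b^t\omega)\zeta'(b^{t+1}\omega)$. So the term with index $t$ equals $s_t\,b^{n_0-1-t}a(b^t\omega)\zeta'(b^{n_0}\omega)$, and the sum equals
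$$b^{n_0-n}\langle u,A(\omega)\rangle\,\zeta'(b^{n_0}\omega).$$

We have $|\zeta'(b^{n_0}\omega)|\ge e^{-O(k)}$ and $|\zeta''|\le2$. For large $C$ we may therefore invert $\zeta$ near $b^{n_0}\omega$, which gives
$$z_{n_0}=\zeta\Big(b^{n_0}\omega+b^{n_0-n}\langle u,A(\omega)\rangle\pm e^{O(k)}b^{-2n}\Big).$$
The remaining steps have no control, so by (2) they multiply the angle by exactly $b^{n-n_0}$:
$$z_n=\zeta\Big(b^n\omega+\langle u,A(\omega)\rangle\pm e^{O(k)}b^{-n}\Big).$$
For large $C$, the error term is at most $\epsilon/4$ and the controls are at most $e^{-D}$. As $\zeta$ is 2-Lipschitz, $\|z_n-y\|_\infty\le\epsilon$. If $u$ is linear in $p$, the controls are continuous in $y$. ∎

The cubic system is itself gradient descent, which gives our first upper bound.

**Theorem 3.4.** *Let $f(x)=\sum_j\phi(x^{(j)})$ with $\phi(z)=(z^2-1)^2/4$. Let $x_1\in[-\sqrt2,\sqrt2]^d$ be $K$-spread, and let $\epsilon\ge e^{-d}$. With probability at least $1-e^{-\sqrt d}$, every point of $[-\sqrt2,\sqrt2]^d$ is $\epsilon$-reachable in $O(H^*+\ln K)$ steps. The schedules satisfy $|\eta_i-2|\le e^{-\sqrt d}$, and the iterates stay in $[-3,3]^d$.*

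*Proof.* A step of size $2+s$ sends each coordinate $z$ to $z-(2+s)(z^3-z)=Q(z)+sV(z)$. Apply Proposition 3.2. ∎

### 3.3 Beyond the double well

Theorem 3.4 uses an exact identity. We now show that a schedule can create such an identity from any nonzero third derivative.

**Definition 3.** A $C^4$ function $\phi:\mathbb R\to\mathbb R$ has a *skew minimum* $x^*$ on a compact interval $I_0$ if $x^*$ is interior to $I_0$, it is the only critical point of $\phi$ in $I_0$, and $\phi''(x^*)>0$ and $\phi'''(x^*)\ne0$.

Examples include the Poisson loss $e^z-z$, the logistic loss $\ln(1+e^z)-z/3$, and the almost quadratic function $z^2/2+10^{-6}(z-\sin z)$.

**Theorem 3.5.** *Let $\phi$ have a skew minimum $x^*$ on $I_0$. Let $f(x)=\sum_j\phi(x^{(j)})$, let $x_1\in I_0^d$ be $K$-spread, and let $0\le\epsilon\le1/8$. With probability at least $1-e^{-\sqrt d}$,*
$$T_\epsilon\big([x^*-1,x^*+1]^d\big)=O\big(H^*(d,\epsilon)+\ln K\big).$$

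We prove a version that tolerates errors, for use in Section 4. A run is *$w$-noisy* if the initial point and each gradient are changed by at most $w^3$ per coordinate, except that the last gradient may be changed by up to $w^{3/2}$.

**Lemma 3.6.** *In the setting of Theorem 3.5, let $\epsilon>0$. There is a constant $C$ such that for every integer $N\ge CD$ there is a $w=e^{-\Theta(N)}$ for which the following holds with probability at least $1-e^{-2D}$. Every $y\in[x^*-3,x^*+3]^d$ has a schedule, of a common length $N+O(D)$, such that:*

1. *Every $w$-noisy run ends within $\epsilon$ of $y$ in each coordinate. Before the last step, its coordinates stay within $1/2$ of $I_0$.*
2. *At least four step sizes, including the last two, are $\Omega(1/w)$.*
3. *If $\epsilon\le e^{-d}$, the schedule is continuous in $y$.*

*Proof.* Translate so that $x^*=0$, and write $\phi'(x)=\lambda(x+\alpha x^2+O(|x|^3))$ with $\lambda>0$ and $\alpha\ne0$. The schedule has three phases, which we describe on a single coordinate.

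*Phase 1: contraction.* Let $L$ be the maximum of $|\phi''|$ within distance 1 of $I_0$, and take $N$ steps of size $\eta_0=1/(2L)$. The map $P(x)=x-\eta_0\phi'(x)$ has derivative in $[1/2,3/2]$. On $I_0$ the ratio $\phi'(x)/x$ is continuous and positive, so $1/2\le P(x)/x\le\kappa$ for some $\kappa<1$.

Put $\mu=P'(0)<1$. Then $\ln(P'(P^i(x))/\mu)=O(\kappa^i)$, and the chain rule gives $(P^N)'=\Theta(\mu^N)$ on $I_0$. We can therefore choose $w=\Theta(\mu^N)$ so that
$$z_0=\alpha P^N(x_1)/w$$
lies in $[-1,1]^d$ and is $O(K)$-spread. After a constant number of steps, the exact and the noisy run both lie in a neighborhood of 0 on which $P$ is a strict contraction. So noise changes the result of this phase by $O(w^3)$.

*Phase 2: folding and stretching.* Apply Proposition 3.2 to the quadratic system, with initial point $z_0$, accuracy $\epsilon/6$ and target $-\mathrm{sign}(\alpha)\,y/3\in[-1,1]^d$. This gives $n=O(D)$ and controls $s_t$.

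In the variable $z=\alpha x/w$, for $|z|\le5$, a noisy step of size $\bar\eta/\lambda$ is
$$z\mapsto z-\bar\eta\,\big(z+wz^2+O(w^2)\big).$$
For each $t<n$ we take two steps. The first has $\bar\eta=1-2w$, and sends $z$ to
$$\tilde z=-w(z^2-2z)+O(w^2).$$
The second has $\bar\eta=1+(1+s_t)/w$, and sends $\tilde z$ to
$$-(1+s_t)\tilde z/w+O(w)=(1+s_t)(z^2-2z)+O(w).$$
This is one step of (1), up to an error $O(w)$. The exact orbit of (1) stays in $[-2,4]$. By induction, the run stays within $e^{O(n)}w\le1$ of it at the end of each pair of steps, provided $C$ is large.

*Phase 3: enlargement.* Now $x=wz/\alpha=O(w)$. One step with $\bar\eta=1+3|\alpha|/w$ produces
$$x-\bar\eta\,\big(x+O(w^{3/2})\big)=-3\,\mathrm{sign}(\alpha)\,z+O(\sqrt w).$$
The distance to the target is at most $\epsilon/2+e^{O(n)}w+O(\sqrt w)$, which is at most $\epsilon$ for large $C$. This proves part 1. Part 2 holds because $n\ge3$. Part 3 holds because the schedule depends on $y$ only through the controls. ∎

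*Proof of Theorem 3.5.* If $\epsilon\ge e^{-d}$, apply Lemma 3.6 with $N=O(D)$.

Otherwise apply it with accuracy $e^{-3d}$, so that the length is $O(d+\ln K)$. Take $x^*=0$. The output $\Phi(y)$ is continuous on $[-2,2]^d$ and satisfies $\|\Phi(y)-y\|_\infty\le1$. For any $y^\circ\in[-1,1]^d$, the map $y\mapsto y^\circ+y-\Phi(y)$ sends $[-2,2]^d$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(y)=y^\circ$. So every target is reached exactly. ∎

## 4 Beyond separable functions

We now turn to arbitrary objectives. Theorem 3.1 shows that some of them, the quadratics, cannot be steered quickly. We show that this obstruction disappears under a small change of coefficients, in the spirit of smoothed analysis [ST04]. If $f_0$ is not differentiable, $\nabla f_0$ denotes whichever vector the algorithm uses, such as the output of backpropagation.

**Theorem 4.1.** *Let $q\ge4$ be even, $B\ge1$ and $0<\rho\le1$. Suppose that*
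$$\|\nabla f_0(x)\|_\infty\le B(1+\|x\|_\infty)^{q-3}\quad\text{for all }x\in\mathbb R^d.\tag{3}$$
*Let $\xi$ be uniform on $[-1,1]^d$, and put*
$$f(x)=f_0(x)+\rho\Big(\tfrac1q\|x\|_q^q+\langle\xi,x\rangle\Big).$$
*Fix any $x_1\in[-1,1]^d$ and $\epsilon\ge e^{-d}$. With probability at least $1-e^{-\sqrt d}$,*
$$T_\epsilon\big([-1,1]^d\big)=O\big(H^*(d,\epsilon)+\ln(B/\rho)\big),$$
*where the constant depends only on $q$. If $\nabla f_0$ is continuous, this holds for every $\epsilon\in[0,1/8]$.*

For polynomial $f_0$ and $\ln(B/\rho)=O(\sqrt d)$, Theorem 3.1 shows that the steering time is exactly $\Theta(H^*)$.

The perturbation is tiny on the cube, but the schedule leaves the cube. Its first step jumps to a region where the penalty dominates. There, gradient descent on the penalty is a rescaled copy of gradient descent on a double well. We choose the jump so that the scale returns to 1 at the last step.

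*Proof.* Assume for now that $\epsilon>0$. Let $\phi(v)=v^q/q-v^2/2$. This function is even and has a skew minimum at 1 on $I_0=[1/2,3/2]$.

*Rescaling.* Given step sizes $\tilde\eta_2,\dots,\tilde\eta_H\ge0$, define
$$R_{H+1}=1,\qquad R_i=(1+\tilde\eta_i)R_{i+1},\qquad\eta_i=\frac{\tilde\eta_i}{(1+\tilde\eta_i)\,\rho R_i^{q-2}}\qquad(2\le i\le H),$$
and $\eta_1=R_2/(2^qB)$. Run Algorithm 1 on $f$ with this schedule, and put $v_i=x_i/R_i$. Substitution gives, with $\phi'$ applied to each coordinate,
$$v_{i+1}=v_i-\tilde\eta_i\big(\phi'(v_i)+e_i\big),\qquad e_i=\frac{\nabla f_0(x_i)+\rho\xi}{\rho R_i^{q-1}}.$$
Let $K=2^qB/\rho$. By (3),
$$\|e_i\|_\infty=O(K/R_i^2)\quad\text{whenever }\|v_i\|_\infty\le2.\tag{4}$$
Moreover $v_2=\bar v+x_1/R_2$, where $\bar v=-\nabla f(x_1)/(2^qB)$. The vector $\bar v$ lies in $[-1,1]^d$, is $K$-spread, and does not depend on the schedule. Since $x_{H+1}=v_{H+1}$, it suffices to steer a noisy run on $\phi$ started from $\bar v$.

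*Entering the wells.* Except with probability $2dKe^{-4D}\le e^{-2D}$, we have $|\bar v^{(j)}|\ge e^{-4D}$ for all $j$. Condition on this event. The coordinates remain independent, and their densities at most double.

A step of size $1/(2q)$ on $\phi$ is an odd increasing bijection of $[-1,1]$ with derivative at least $1/2$. It never decreases $|v|$, and it multiplies $|v|$ by at least $1+1/(4q)$ when $|v|\le1/2$. So $M=O(D)$ such steps take $\bar v$ to a vector whose absolute values lie in $[1/2,1]$. The vector of absolute values is $2^{M+2}K$-spread, and its parameter $D'$ satisfies $D\le D'=O(D)$.

*Steering.* Apply Lemma 3.6 to the vector of absolute values, with $N=\lceil C'D\rceil$ for a large constant $C'$. For $y\in[-2,2]^d$, use the target $(\mathrm{sign}(\bar v^{(j)})\,y^{(j)})_j$. As $\phi$ is even, the negative coordinates follow the mirror image of the run in the lemma. Let $\tilde\eta_2,\dots,\tilde\eta_H$ consist of the $M$ steps above followed by the schedule of the lemma. Then $H=O(D)$.

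It remains to check that the errors are small enough. By part 2 of the lemma,
$$R_H=\Omega(w^{-1}),\qquad R_i=\Omega(w^{-2})\ \ (i<H),\qquad R_2=\Omega(w^{-4}).$$
By (4), the last gradient error is $O(Kw^2)$ and all earlier ones are $O(Kw^4)$. The initial error $x_1/R_2$ is $O(w^4)$, so the accumulated error after the first $M$ steps is at most $e^{O(M)}Kw^4$. Since $w=e^{-\Theta(N)}$, a large $C'$ makes the last gradient error at most $w^{3/2}$ and all the other errors at most $w^3$.

The hypothesis of (4) holds by induction on $i$. If the errors before step $i$ obey these bounds, then $\|v_i\|_\infty\le2$. During the first $M$ steps this follows from the bound on the accumulated error, and afterwards from part 1 of the lemma.

So the run is $w$-noisy, and $\|x_{H+1}-y\|_\infty\le\epsilon$. The total failure probability is at most $2e^{-2D}\le e^{-\sqrt d}$. This proves the claim for $\epsilon\ge e^{-d}$.

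If $\epsilon<e^{-d}$ and $\nabla f_0$ is continuous, run the construction with accuracy $e^{-3d}$. The schedule, and hence the output, is then continuous in $y\in[-2,2]^d$. The fixed-point argument of Theorem 3.5 shows that every point of $[-1,1]^d$ is reached exactly. ∎

**Example 1.** Take a network with $d$ weights, $L$ layers, scalar output, and ReLU, sigmoid or tanh activations. Let $f_0$ be its mean squared error on data with entries in $[-1,1]$. Bounding the forward and backward passes layer by layer gives (3) with $q=2L+2$ and $\ln B=O(L\ln(d+1))$. Fix $L$ and take $\rho=e^{-\sqrt d}$. Then a schedule of length $O(\sqrt d)$ brings every weight within $10^{-3}$ of any prescribed vector in $[-1,1]^d$. In this sense a short warm-up schedule can substitute for a pre-trained initialization.

The same statement covers the multi-task setting, where all tasks share one schedule.

**Corollary 4.2.** *Take $m$ objectives on $\mathbb R^d$ that satisfy (3), with initial points in $[-1,1]^d$, and perturb them independently as in Theorem 4.1. Let $\epsilon\ge e^{-md}$. With probability at least $1-e^{-\sqrt{md}}$, for all targets $y_1,\dots,y_m\in[-1,1]^d$ there is one schedule of length $O(\sqrt{md\ln(1/\epsilon)}+\ln(B/\rho))$ that brings every task within $\epsilon$ of its own target.*

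*Proof.* The sum of the objectives, on disjoint blocks of variables, satisfies (3) in dimension $md$. Gradient descent on the sum runs all tasks with a common schedule. ∎

## 5 Convergence speed and sample complexity

We return to the cost studied in [GR17, Sha25]. Given a threshold $\theta$, the cost $\ell(\eta,x_1,f)$ is the least $i\le H$ with $\|\nabla f(x_i)\|<\theta$, and it equals $H$ if there is no such $i$. We first show that the optimal cost is very sensitive to the objective. The example is Nesterov's tridiagonal quadratic [Nes04].

**Theorem 5.1.** *Let $x_1=0$, $\theta=d^{-2}$, and*
$$f_0(x)=\tfrac12\big(1-x^{(1)}\big)^2+\tfrac12\sum_{j<d}\big(x^{(j)}-x^{(j+1)}\big)^2 .$$
*On $f_0$, every schedule needs at least $d$ steps to bring the gradient norm below $\theta$. Let $f$ be the strongly convex quartic of Theorem 4.1 with $q=4$ and $\rho=e^{-\sqrt d}$. For large $d$, with probability at least $1-e^{-\sqrt d}$, some schedule does so on $f$ in $O(\sqrt{d\log d})$ steps.*

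*Proof.* After $t$ steps on $f_0$, only the first $t$ coordinates can be nonzero. Put $\delta_0=1-x^{(1)}$, $\delta_j=x^{(j)}-x^{(j+1)}$ for $0<j<d$, and $\delta_d=0$. Then $\partial_jf_0=\delta_j-\delta_{j-1}$, so $|\delta_j|\le d\|\nabla f_0\|$. If $x^{(d)}=0$, then $1=\sum_{j<d}\delta_j\le d^2\|\nabla f_0\|$. This gives the first claim.

For the second, apply Theorem 4.1 with $B=4$, $\epsilon=d^{-3}$ and target $(1,\dots,1)$. At the output, $\|\nabla f\|\le\sqrt d\,(4d^{-3}+3\rho)<\theta$ for large $d$. ∎

Next we show that a schedule can memorize order $H^2$ labels without any specially designed instances.

**Theorem 5.2.** *Let $\phi$ have a skew minimum on $I_0$, and let $\mathcal D$ be a distribution on $I_0$ with bounded density. There is a constant $C=C(\phi,I_0,\mathcal D)$ such that the following holds whenever $\ln(1/\theta)\ge C\sqrt m$ and $H\ge C\ln(1/\theta)$. Draw $X_1,\dots,X_m$ independently from $\mathcal D$. With probability at least $1-e^{-\sqrt m}$, every $S\subseteq[m]$ has a schedule $\eta$ with*
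$$\ell(\eta,X_j,\phi)\le H/2\ \ \text{for }j\in S,\qquad\ell(\eta,X_j,\phi)=H\ \ \text{for }j\notin S .$$

*Proof.* Take $x^*=0$, and fix $0<r\le1/8$ such that $[0,4r]\subset I_0$ and $\phi''>0$ on $[0,4r]$. View the $m$ runs as one run in dimension $m$. Apply Lemma 3.6 without noise, with $N=O(\sqrt m)$, accuracy $r/2$, target $r$ on $S$, and target $3r$ outside $S$. This takes $O(\sqrt m)$ steps.

No run converges during these steps. To see this, note that all iterates lie in $I_0$, where $|\phi'(x)|=\Theta(|x|)$. Phase 1 does not increase $|x|$. The first step of each pair in Phase 2 multiplies $|x|$ by $O(w)$. The second step of each pair, and the step in Phase 3, multiply it by $O(1/w)$. So from any iterate to the end, $|x|$ grows by a factor of at most $e^{O(n)}w^{-2}=e^{O(\sqrt m)}$. Every run ends at $r/2$ or above, so every iterate has $|\phi'(x)|\ge e^{-O(\sqrt m)}>\theta$ if $C$ is large.

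The point $2r$ now separates the runs in $S$ from the others. Continue with steps of size $\eta_0$, shortening the last one, until the run started at $2r$ has $\phi'=\theta$ exactly. This takes $O(\ln(1/\theta))$ steps. These steps are strictly increasing maps of $(0,4r]$ into itself, and $\phi'$ is positive and strictly increasing there. Hence the runs in $S$ have converged, within $H/2$ iterations if $C$ is large, and the others have not. Set all remaining step sizes to zero. ∎

**Remark 1.** With $\theta=e^{-H/C}$, the theorem shatters $\Omega(H^2)$ random instances with margin $H/4$. For polynomial $\phi$, this matches the pseudo-dimension bound of [Sha25]. Now let $m$ be even and take $S$ to be the first half of the sample. The average costs of the two halves differ by at least $H/2$, so one of them differs from the expected cost by at least $H/4$. Uniform convergence over all schedules therefore requires $\Omega(H^2)$ samples for *each* such $\phi$ and $\mathcal D$.

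## 6 Conclusion

We determined how long a schedule must be to send gradient descent to an arbitrary point. For polynomial objectives in the families above, the answer is $\Theta(\min\{d,\sqrt{d\log(1/\epsilon)}\})$. At fixed accuracy, this is the square root of what quadratics require.

These are existence results in exact arithmetic. The schedule depends on the instance and the target, and we do not claim that it can be found efficiently. High precision is unavoidable: schedules with $P$ bits per step have at most $2^{PH}$ outputs, so steering requires $PH\ge d\log_2(1/\epsilon)$. The schedules of Theorems 3.5 and 4.1 use exponentially large steps, and the iterates of Theorem 4.1 can reach size $e^{O(H^2)}$. Theorem 3.4 needs neither. Whether bounded steps and iterates suffice for unperturbed neural networks remains open.

## References

[AFR85] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.

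[AP25] J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.

[BJ32] H. Bohr, B. Jessen. One more proof of Kronecker's theorem. *J. London Math. Soc.*, 1932.

[BMM98] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

[CBGA23] X. Chen, K. Balasubramanian, P. Ghosal, B. Agrawalla. From stability to chaos: Analyzing gradient descent dynamics in quadratic regression. arXiv:2310.01687.

[GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[GR17] R. Gupta, T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM J. Computing*, 2017.

[GT01] S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 2001.

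[Hof26] T. Hofmann. The map behind the flow: Finite-step gradient descent as a dynamical system. arXiv:2607.04993.

[JH26] Y. Jeong, Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.

[JO25] C. Josz, W. Ouyang. Reachability of gradient descent. arXiv:2509.12165.

[LA20] Z. Li, S. Arora. An exponential learning rate schedule for deep learning. ICLR, 2020.

[LM25] S. Liang, G. Montúfar. Gradient descent with large step sizes: Chaos and fractal convergence region. arXiv:2509.25351.

[MKK26] L. Mudrik, I. Kaminer, P. Khargonekar. First-order optimization as minimum-time control. arXiv:2608.13915.

[Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[PLYS21] S. Park, J. Lee, C. Yun, J. Shin. Provable memorization via deep neural networks using sub-linear parameters. COLT, 2021.

[Sha25] D. Sharma. Gradient descent with provably tuned learning-rate schedules. arXiv, December 2025.

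[Sha26] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

[ST04] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.

[VYS22] G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. ICLR, 2022.

[War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

[Yar21] D. Yarotsky. Elementary superexpressive activations. ICML, 2021.

## A Additional related work

*Reachability and schedules.* Josz and Ouyang [JO25] show that gradient descent with small steps can converge to any local minimum of a smooth semi-algebraic function, from a suitable initial point. Mudrik, Kaminer and Khargonekar [MKK26] formulate first-order optimization as a minimum-time control problem. The silver schedule [AP25] and the matching lower bound [JH26] concern schedules fixed before the objective is known. Our schedules are tuned to the instance, so neither those bounds nor oracle lower bounds apply to them.

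*Chaos in gradient descent.* Chaotic behavior at large step sizes is analyzed in [CBGA23, LM25]. The identity (2) is classical. Hofmann [Hof26, Proposition 5] records that gradient descent on the double well with step size 2 is conjugate to a Chebyshev map. Our contribution is the quantitative control of many such orbits by one scalar sequence. The rescaling in Theorem 4.1 is similar to the exchange between weight decay and growing learning rates in [LA20].

*Memorization.* Storing many bits in one real parameter and reading them with an expanding map underlies [BMM98, PLYS21, VYS22, Sha26]. Those constructions design a network or an objective that routes each input to its own bits. Here all coordinates undergo the same prescribed map, and we replace routing by equidistribution. Dense windings of the torus were used for expressivity by Yarotsky [Yar21].

*Tools.* Appendix B follows the Fourier approach to Kronecker's theorem [BJ32]. It bounds rank by counting sign patterns, as in [AFR85], and selects columns by maximal volume, as in [GT01].

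## B Proof of Lemma 3.3

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For the quadratic and cubic systems respectively,
$$a(\omega)=-\frac{1+2\cos2\omega}{2\sin2\omega},\qquad a(\omega)=\frac{\sin\omega\,\cos2\omega}{\cos3\omega}.$$
Both have poles, so $a$ and $a'$ are nonconstant ratios of trigonometric polynomials. For each $g\in\{a,a'\}$, fix a level $\tau_g$ such that $g>\tau_g$ on one arc and $g<\tau_g$ on another. Choose $J$ so that, with $\beta=b^J$, all four arcs are longer than $2\pi/\beta$.

Let $\Sigma\subset\mathbb T$ be the finite set consisting of the zeros of $\zeta'(\omega)\zeta'(b\omega)$ and the solutions of $a=\tau_a$ and of $a'=\tau_{a'}$. Call $\omega$ *regular* if $\beta^i\omega$ is at distance at least $e^{-k}$ from $\Sigma$ for $0\le i\le k$. All the zeros involved have finite order. So regular angles satisfy part 1 of Lemma 3.3, and there is a $\sigma=e^{-O(k)}$ such that
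$$|g(\beta^i\omega)-\tau_g|\ge2\sigma\qquad\text{for regular }\omega,\quad 0\le i<k,\quad g\in\{a,a'\}.$$
Write $G_g(\omega)=(g(\beta^i\omega))_{0\le i<k}$. Then $A=G_a$, and $A'$ is obtained from $G_{a'}$ by multiplying coordinate $i$ by $\beta^i\ge1$. The law of each $\omega_j$ is at most $4\pi K$ times the uniform measure on $\mathbb T$.

**Lemma B.1.** *There is a constant $c\in(0,1)$ with the following property. Let $g\in\{a,a'\}$, and let $W\subset\mathbb R^k$ be a subspace of dimension at most $ck$. The regular angles $\omega$ with $\mathrm{dist}(G_g(\omega),W)\le\sigma$ have uniform measure at most $e^{-ck}$.*

*Proof.* Let $\omega$ be uniform. Given $\beta^{i+1}\omega$, which determines all later multiples, the point $\beta^i\omega$ is uniform on $\beta$ equally spaced points. At least one of them has $g>\tau_g$, and at least one has $g<\tau_g$. Revealing the multiples in reverse order, we see that any given sign vector of $G_g(\omega)-\tau_g\mathbf 1$ has probability at most $(1-1/\beta)^k\le e^{-k/\beta}$.

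If $\omega$ is regular and $G_g(\omega)$ is within $\sigma$ of some $v\in W$, then this sign vector has no zero entry and equals that of $v-\tau_g\mathbf 1$. The number of such sign vectors is at most the number of regions into which $k$ hyperplanes can cut $W$, which is at most $\sum_{i\le ck}\binom ki\le(e/c)^{ck}$. Choose $c$ so that $c\ln(e/c)+c\le1/\beta$. ∎

Call a nonempty list of vectors in $\mathbb R^k$ *well-conditioned* if the matrix $M$ with these columns satisfies $\|Mt\|\ge\sigma\|t\|/\sqrt k$ for all $t$. A list of at most $k$ vectors is well-conditioned if each is at distance at least $\sigma$ from the span of the others, because then $\|Mt\|\ge\sigma\|t\|_\infty$.

**Lemma B.2.** *If $C_0$ is large enough, the following event $\mathcal E$ has probability at least $1-e^{-3D}$.*

1. *Every $\omega_j$ is regular.*
2. *Every nonempty $S\subseteq[d]$ with $|S|\le ck$ has a subset $S'$ with $|S'|\ge|S|/2$ such that $(A'(\omega_j))_{j\in S'}$ is well-conditioned.*
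3. *If $d\le ck$, then $(A(\omega_j))_{j\in[d]}$ is well-conditioned.*

*Proof.* Part 1 fails with probability $O(dKke^{-k})$. For part 3, apply Lemma B.1 to each vector and the span of the others. By independence, the probability that part 1 holds and part 3 fails is at most $4\pi Kde^{-ck}$.

For part 2, put $G_j=G_{a'}(\omega_j)$. Choose $S'\subseteq S$ to maximize $\mathrm{vol}(G_j:j\in S')/\sigma^{|S'|}$, where vol is the volume of the parallelepiped spanned by the vectors, and the empty list has volume 1. Adding a vector multiplies the volume by its distance to the span of the list. So maximality has two consequences:

- each $G_j$ with $j\in S'$ is at distance at least $\sigma$ from the span of the other vectors indexed by $S'$;
- each $G_j$ with $j\in S\setminus S'$ is within $\sigma$ of the span of the vectors indexed by $S'$.

If $|S'|\ge|S|/2$, the first consequence shows that $(G_j)_{j\in S'}$, and hence $(A'(\omega_j))_{j\in S'}$, is well-conditioned.

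Now fix a pair $(S,S')$ with $|S|=l$ and $|S'|<l/2$. Condition on the angles in $S'$ and apply Lemma B.1. The probability that the angles in $S\setminus S'$ are regular and the second consequence holds is at most $(4\pi Ke^{-ck})^{l/2}$. There are at most $(2d)^l$ such pairs. So the probability that part 1 holds and part 2 fails is at most
$$\sum_{l\ge1}\Big(2d\sqrt{4\pi K}\,e^{-ck/2}\Big)^l.$$
Since $dK\le e^D$ and $k\ge C_0D$, the three bounds sum to at most $e^{-3D}$ for large $C_0$. ∎

For $h=(h_j)\in\mathbb Z^d$, let $F_h=\sum_jh_jA(\omega_j)$, and let $\|h\|_0$ be the size of the support of $h$. The next lemma shows that approximate integer relations among the vectors $A(\omega_j)$ are unlikely.

**Lemma B.3.** *There is a constant $C_1\ge1$ such that, with $\gamma=e^{-C_1k}$, every nonzero $h\in\mathbb Z^d$ satisfies*
$$\Pr\big[\mathcal E\text{ and }\|F_h\|\le\gamma\big]\le e^{-2k\min\{\|h\|_0,\,k\}}.$$

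*Proof.* Fix a subset $S$ of the support of $h$ of size $l=\min\{\|h\|_0,\lfloor ck\rfloor\}$. For large $C_0$ we have $l\ge\frac c2\min\{\|h\|_0,k\}$. Fix $S'\subseteq S$ with $|S'|\ge l/2$, and condition on the angles outside $S'$.

The remaining angles range over a cube of side $\pi$. Divide it into small cubes of side $\nu=\pi/\lceil e^{C_2k}\rceil$, for a large constant $C_2$. Call a small cube *good* if it contains a point $\omega^\circ$ whose angles are regular and for which $(A'(\omega_j^\circ))_{j\in S'}$ is well-conditioned.

For large $C_2$ we have $\beta^k\nu\le e^{-k}/2$. So on a good cube all the multiples $\beta^i\omega_j$ stay at distance at least $e^{-k}/2$ from the poles of $a$. Hence $\|A''(\omega_j)\|\le e^{O(k)}$ there, with a constant independent of $C_2$.

For two points $\omega,\omega'$ of a good cube,
$$F_h(\omega)-F_h(\omega')=M\,\big(h_j(\omega_j-\omega_j')\big)_{j\in S'},$$
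where column $j$ of $M$ is the average of $A'$ between $\omega_j'$ and $\omega_j$. This column is within $\nu e^{O(k)}$ of $A'(\omega_j^\circ)$. For large $C_2$, and since $|h_j|\ge1$, it follows that
$$\|F_h(\omega)-F_h(\omega')\|\ge\frac{\sigma}{2\sqrt k}\,\|\omega-\omega'\|.$$
So the part of a good cube on which $\|F_h\|\le\gamma$ has diameter at most $4\sqrt k\gamma/\sigma$. It occupies at most a fraction $(4\sqrt k\gamma/(\sigma\nu))^{|S'|}$ of that cube.

On $\mathcal E$, the angles lie in a good cube for at least one choice of $S'$, and there are at most $2^l$ choices. Each angle has density at most $2K$. The probability in the lemma is therefore at most
$$2^l\left(\frac{8\pi K\sqrt k\,\gamma}{\sigma\nu}\right)^{l/2},$$
provided the fraction in parentheses is at most 1. That fraction equals $e^{O(k)}\gamma$, so a large $C_1$ gives the claim. ∎

*Proof of Lemma 3.3.* Part 1 holds on $\mathcal E$. If $\epsilon\le e^{-d}$, then $d\le D\le ck$ for large $C_0$. By part 3 of Lemma B.2, the equations $\langle u,A(\omega_j)\rangle=p^{(j)}$ then have a least-norm solution. It is linear in $p$ and has norm at most $\sqrt k\|p\|/\sigma=e^{O(k)}$, which proves part 2 in this case.

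In general, take $C_0$ large enough that $8\pi d/\epsilon\le e^k$ and $(8\pi/\epsilon)^d\le e^{k^2}$. Let $\psi$ be the tent function on $\mathbb T$ with support $[-\epsilon/4,\epsilon/4]$ and mean 1. Its Fourier coefficients are nonnegative and sum to $\psi(0)=8\pi/\epsilon$. Put $\widehat\Psi(h)=\prod_j\widehat\psi(h_j)$.

Let $u$ be Gaussian in $\mathbb R^k$ with mean zero and covariance $\gamma^{-4}$ times the identity. Expanding in Fourier series, we get for every $p$
$$\mathbb E_u\prod_j\psi\big(\langle u,A(\omega_j)\rangle-p^{(j)}\big)\ge1-Z,\qquad Z=\sum_{h\ne0}\widehat\Psi(h)\exp\Big(-\frac{\|F_h\|^2}{2\gamma^4}\Big).\tag{5}$$
The quantity $Z$ does not depend on $p$.

If $\|F_h\|>\gamma$, the exponential in (5) is at most $e^{-1/(2\gamma^2)}\le e^{-2k^2}$. The coefficients $\widehat\Psi(h)$ with $\|h\|_0=l$ sum to at most $(8\pi d/\epsilon)^l$, and all the coefficients together sum to $(8\pi/\epsilon)^d$. By Lemma B.3, the expectation over the angles satisfies
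$$\mathbb E[Z\,\mathbf 1_{\mathcal E}]\le2\sum_{l=1}^k(8\pi d/\epsilon)^le^{-2kl}+2(8\pi/\epsilon)^de^{-2k^2}=O(e^{-k}).$$
By Markov's inequality and Lemma B.2, with probability at least $1-e^{-2D}$ the event $\mathcal E$ holds and $Z\le1/2$. The left side of (5) is then at least $1/2$ for every $p$ simultaneously.

Finally, $\|u\|_\infty>\gamma^{-3}$ has probability at most $2ke^{-1/(2\gamma^2)}\le2ke^{-2k^2}$, and the product in (5) is at most $e^{k^2}$. So these values of $u$ contribute less than $1/2$ to the expectation. For every $p$, the product is therefore positive at some $u$ with $\|u\|_\infty\le\gamma^{-3}=e^{O(k)}$. For this $u$, each $\langle u,A(\omega_j)\rangle$ is within $\epsilon/4$ of $p^{(j)}$ modulo $2\pi$. ∎
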